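# A Short Proof That Multi-Resource Allocation with Subset Demand Requests Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of assigning resources of several types to fixed-time demands, each of which pays a reward only if all the types it requests serve it together. Baxter, Keskinocak, and Singh proved that maximizing the reward is NP-hard with two or more types. We give a shorter proof, directly from 3-Dimensional Matching. Each triple becomes two routes through time, one per type, that merge halfway. The proof needs no numerical encoding and no filler resources, and it keeps the zero travel times and the reward rule of the original. We also give a variant with travel times in which all rewards and service times equal one.

## 1. Introduction

In this paper, we study the complexity of $mRmD$, the heterogeneous multi-resource allocation problem of Baxter et al. (2022). The problem models tasks that need several kinds of resources at once, such as a medical visit requiring both a nurse and an aide. With one resource type, it reduces to minimum cost flow. The main complexity result of Baxter et al. (2022, Theorem 1) is that it is NP-hard with two or more types.

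Their proof starts from Numerical 3-Dimensional Matching (N3DM). It encodes sums of input numbers as time points and uses a pool of additional resources to absorb every pair of indices that is not selected. One of the matching constraints is then recovered by counting what this pool leaves behind.

We show that neither device is needed. One resource type can enforce the first coordinate of a 3-dimensional matching, and the other type can enforce the second. Demands requiring both types make the two choices agree and enforce the third coordinate. The only outside result we use is the NP-completeness of 3-Dimensional Matching (3DM).

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 contains the complete proof. Section 5 gives the variant with travel times, and Section 6 concludes.

## 2. Literature Review

Scheduling jobs with fixed start and end times on nonidentical machines was studied by Arkin and Silverberg (1987) and Kolen and Kroon (1991); see Kolen et al. (2007) for a survey. In those models a job needs any one of its eligible machines, whereas a demand in $mRmD$ needs a resource of every requested type. Baxter et al. (2023) study a stochastic version of $mRmD$.

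The closest work is the reduction of Baxter et al. (2022, Appendix B.1), which adapts a construction from aircraft scheduling (Keskinocak and Tayur (1998)). It is the only earlier proof of the theorem that we know of. Their short reduction from Set Packing (Appendix B.3) needs an unbounded number of types. We borrow from their proof the idea of making reward equal to busy time, so that reaching the target reward forbids idling.

Obtaining hardness by coupling flow or matching constraints is also an established idea. Sahni (1974) did so for integer flows that must be equal on prescribed arcs. Madarasi (2021, Theorem 8) reduces 3DM to a simultaneous assignment problem by giving each triple three edges: one in a first subgraph, one in a second, and one in both. The same local pattern appears below. In his reduction, additional degree-sum constraints enforce the third coordinate. In ours, all three coordinates are enforced by intervals on one time line.

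## 3. Problem Description

An instance of $mRmD$ has a set $R$ of resource types, a collection of resources, and a set $D$ of demands. Each resource has a type and a starting location. Each demand $d$ has a location, a set $M_d\subseteq R$ of required types, a start time $\tau_d$, a service time $\Delta_d$, and a reward $w_d$. Travel times are denoted by $f$. All data are nonnegative integers.

**Definition 1.** A *schedule* for a resource of type $r$ starting at $s$ is a sequence $d_1,\ldots,d_k$ of demands requiring type $r$ such that
$$f_{sd_1}\le\tau_{d_1}\qquad\text{and}\qquad \tau_{d_i}+\Delta_{d_i}+f_{d_id_{i+1}}\le\tau_{d_{i+1}}\quad(1\le i<k).$$
A *solution* gives each resource a possibly empty schedule. Demand $d$ is *met* if, for every $r\in M_d$, it lies in the schedule of a resource of type $r$. The objective is to maximize the total reward of the met demands.

When travel times are zero and service times are positive, a schedule is just a set of demands requiring the resource's type whose intervals $[\tau_d,\tau_d+\Delta_d)$ are pairwise disjoint. Useless visits can then be deleted without changing the reward, so in this case we may assume:

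> $(*)$ A met demand is served by exactly one resource of each type it requires, and an unmet demand is served by no resource.

## 4. Complexity Results

We first prove the theorem, including in its statement the restrictions on travel times and rewards that the original construction satisfies. We then compare the two proofs.

**Theorem 1.** *For every fixed $|R|\ge 2$, $mRmD$ is strongly NP-hard, even if all travel times are zero and $w_d=|M_d|\,\Delta_d$ for every demand $d$.*

*Proof.* It suffices to treat $R=\{1,2\}$, since further types can be left unrequested. We reduce from the following NP-complete problem (Karp (1972); Garey and Johnson (1979), problem SP1).

**Instance of 3DM.** We are given disjoint sets $X,Y,Z$, each of size $q$, and a set of triples $E\subseteq X\times Y\times Z$. Does $E$ contain a *perfect matching*, that is, $q$ triples no two of which agree in any coordinate?

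**Instance of $mRmD$.** Let $T=3q+|E|+1$. Identify the members of $X,Y,E,Z$, in this order, with the times $1,\ldots,T-1$. For each triple $e=(x,y,z)\in E$, define two *routes* through time:
$$P_1(e):\ \ 0\to x\to e\to z\to T,\qquad\qquad P_2(e):\ \ 0\to y\to e\to z\to T.$$
Each step $u\to v$ occurring in these routes is a single demand with interval $[u,v)$, however many routes contain it.

- The steps $0\to x$ and $x\to e$ require type 1.
- The steps $0\to y$ and $y\to e$ require type 2.
- The steps $e\to z$ and $z\to T$ require both types.

There are $q$ resources of each type. Travel times and rewards are as in the theorem. The construction takes polynomial time, and all its numbers are polynomially bounded. We claim that a reward of at least $2qT$ is attainable if and only if $E$ contains a perfect matching.

Suppose a solution earns at least $2qT$. By $(*)$, its reward equals the total time that the $2q$ resources spend in service, so every resource is busy throughout $[0,T)$. Each resource therefore serves a chain of steps from $0$ to $T$, each starting when the previous one ends. Such a chain passes through a time $e\in E$. The only chain through $e$ whose steps all require type $r$ is $P_r(e)$. Hence every resource of type $r$ follows some route $P_r(e)$. Let $E_r$ be the set of triples used in this way by type $r$.

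By $(*)$, two resources of the same type share no step. Looking at first and last steps, we see that $E_1$ consists of $q$ triples with distinct $X$-coordinates and distinct $Z$-coordinates. Likewise, the triples of $E_2$ have distinct $Y$-coordinates. The step $e\to z$ requires both types, so by $(*)$ it is served by both or by neither. Thus $E_1=E_2$, and this set is a perfect matching.

Conversely, for each triple $e$ of a perfect matching, send one resource of type 1 along $P_1(e)$ and one of type 2 along $P_2(e)$. This pair meets all six demands on the two routes and earns $2T$. Disjoint triples share no demand, so the total reward is $2qT$. $\square$

**Remark 1.** Every demand above requires one or two types. Theorem 1 therefore also gives the NP-hardness of $mR\{1\text{ or }2\}D$, the special case in Theorem 4 of Baxter et al. (2022).

Table 1 records what has been removed from the original argument, where $t$ is the number of triples in an N3DM solution. The difficulty has not moved into the source problem: the standard hardness proof for N3DM itself starts from 3DM (Garey and Johnson (1979)), so that intermediate reduction is removed as well.

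**Table 1. Comparison of the two reductions**

| | Baxter et al. (2022) | This paper |
|---|---|---|
| Source problem | N3DM | 3DM |
| Demands | Nine families, two with repeated copies | The steps of two routes per triple |
| Time points | Index formulas and sums of input numbers | Consecutive labels |
| Filler resources | $t^2-t$ | None |
| Why no element is reused | Direct for two coordinates; counting filler schedules for the third | Direct for all three coordinates |

## 5. Extension

If travel times may be positive, the two routes can merge in space: the resources for $x$ and $y$ meet at the triple $(x,y,z)$ and continue together to $z$. This gives a second, independent proof of NP-hardness for two types, under different restrictions.

**Theorem 2.** *$mRmD$ with two resource types is NP-hard even if every demand requires both types, all rewards and service times are $1$, all start times are $1$ or $3$, and all travel times between distinct locations are $1$ or $2$.*

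*Proof.* The reduction is given in Appendix A.

**Remark 2.** With two types, unit service times, and zero travel times, the problem is solvable in polynomial time (Baxter et al. (2022), Theorem 6). Theorem 2 shows that the assumption on travel times cannot be dropped unless P = NP.

## 6. Conclusions

We proved that $mRmD$ is strongly NP-hard for every fixed number of resource types greater than one, even without travel times. The proof represents each triple of a 3DM instance by two merging routes. Placing the routes in space shows that the problem also remains hard when demands differ only in location and in which of two start times they have.

## Appendix A. Proof of Theorem 2

Given an instance of 3DM, create a location for each member of $X\cup Y\cup Z\cup E$. The travel time is $1$ between a triple and each of its three elements, and $2$ between any other two distinct locations. These travel times satisfy the triangle inequality.

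Place one resource of type 1 at each $x\in X$ and one of type 2 at each $y\in Y$. Create a demand with start time $1$ at each $e\in E$, and a demand with start time $3$ at each $z\in Z$. Every demand requires both types and has reward and service time $1$. We claim that at least $2q$ demands can be met if and only if $E$ contains a perfect matching.

Suppose at least $2q$ demands are met. At most $q$ demands with the same start time can be met, so the met demands are $q$ triples and all of $Z$. Only the resources at $x$ and $y$ can reach the triple $(x,y,z)$ by time $1$. Hence the met triples have distinct $X$-coordinates and distinct $Y$-coordinates, and they occupy every resource until time $2$. Each $z\in Z$ must then be reached from a met triple in one unit of time, so it belongs to that triple. The $q$ met triples therefore cover $Z$ and form a perfect matching.

Conversely, for each triple $e=(x,y,z)$ of a perfect matching, let the resources at $x$ and $y$ serve $e$ at time $1$ and $z$ at time $3$. This meets $2q$ demands. $\square$
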